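# A Short Proof of Uniform Convergence for Random Laplace Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate semigroup kernels on $\mathbb{R}^d_+$ by inner products of low-dimensional vectors. Yang, Sindhwani, Fan, Avron and Mahoney bounded their uniform error by covering the input domain with a net and estimating a random Lipschitz constant. We give a proof that needs neither step. It makes the number of features Poisson and applies Doob's inequality once per coordinate. The resulting bound is stronger: for every normalized semigroup kernel, $O(d\epsilon^{-2})$ features give error $\epsilon$ on all of $\mathbb{R}^d_+$, with no moment assumption. The original inequality follows with its original constants, except in a degenerate range where we show that its printed side condition is insufficient.

## 1. Introduction

Kernel methods become much cheaper when the kernel is replaced by an inner product of explicit random features, as proposed by Rahimi and Recht [10]. For histograms and other non-negative data, Yang et al. [17] applied this idea to the bounded continuous positive definite kernels on the semigroup $(\mathbb{R}^d_+,+)$. After normalization, these are the kernels

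$$k(\mathbf{x},\mathbf{z})=\mathbb{E}_{\mathbf{w}\sim p}\,e^{-(\mathbf{x}+\mathbf{z})^T\mathbf{w}},$$

where $p$ is a probability measure on $\mathbb{R}^d_+$ [3]. Given independent samples $\mathbf{w}_1,\mathbf{w}_2,\ldots$ from $p$, the *random Laplace feature map* of size $s$ is $\hat\Psi(\mathbf{x})=s^{-1/2}[e^{-\mathbf{x}^T\mathbf{w}_1},\ldots,e^{-\mathbf{x}^T\mathbf{w}_s}]$. We write

$$\hat k(\mathbf{x},\mathbf{z})=\langle\hat\Psi(\mathbf{x}),\hat\Psi(\mathbf{z})\rangle,\qquad \Delta(\mathcal{M})=\sup_{\mathbf{x},\mathbf{z}\in\mathcal{M}}|\hat k(\mathbf{x},\mathbf{z})-k(\mathbf{x},\mathbf{z})|.$$

Our subject is the main theorem of [17].

**Theorem 1** (Yang et al. [17, Theorem 5], side condition corrected)**.** *Let $p$ have density $\prod_{j=1}^d q(w_j)$, let $r\ge0$ and $\epsilon>0$, and let $\mathcal{M}=\{\mathbf{x}:\|\mathbf{x}\|_2\le R,\ x_j\ge r\text{ for all }j\}$. Suppose that $L=\mathbb{E}_{w\sim q}[e^{-2wr}w^2]$ is finite and that $\epsilon\le2R\sqrt{dL}$. Then*

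$$\mathbb{P}[\Delta(\mathcal{M})\ge\epsilon]\le2^6\,\frac{dR^2L}{\epsilon^2}\exp\left(-\frac{s\epsilon^2}{d+2}\right).\tag{1}$$

*Moreover, at any fixed confidence level, $O(d\epsilon^{-2}\log(R^2L/\epsilon^2))$ features suffice for $\Delta(\mathcal{M})<\epsilon$, where the logarithm is read as at least $1$.*

The side condition printed in [17] is $LR>\epsilon$. It implies ours whenever $R\ge\epsilon/(4d)$, and we show that no side condition is needed when $r=0$. This leaves only domains with $0<r\le R<\epsilon/(4d)$, where the printed statement can fail (Lemma 6). Our condition is the analogue of the one Sutherland and Schneider use for Fourier features [13, Proposition 1].

The simplest earlier proof we know is the net argument of [10], which was adapted in [17] and sharpened for Fourier features in [13]. Sriperumbudur and Szabó [12] obtained better Fourier rates through an entropy integral. One could also reduce Theorem 1 to a bound for multivariate empirical distribution functions. Kiefer's classical bound [9] leaves the dependence on $d$ unspecified, however, and the discrepancy bounds of order $\sqrt{d/s}$ in [1, 7, 14] rest on covering estimates and chaining. Table 1 compares these approaches.

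| Approach | Setting | Ingredients |
|---|---|---|
| Net [10, 13, 17] | Fourier or Laplace features on a bounded set | Covering number, Hoeffding's inequality, union bound over the net, differentiation under the integral, moment bound for a random Lipschitz constant, Markov's inequality, choice of radius |
| Entropy [12] | Fourier features on a bounded set | McDiarmid's inequality, symmetrization, Dudley's integral, covering numbers |
| Discrepancy [1, 7, 14] | Boxes | Vapnik–Chervonenkis or bracketing estimates, chaining |
| **This paper** | Laplace features on $\mathbb{R}^d_+$ | Poisson sample size, Doob's inequality, Markov's inequality |

Table 1. Approaches to uniform error bounds.

This paper makes three contributions.

- We prove Theorem 1 from a single chain of three inequalities, displayed in (4). The two textbook lemmas it uses are also proved, in a few lines each.
- The same argument removes the bounded domain, the product form of $p$, the moment assumption and the logarithmic factor.
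- We settle the side condition: it is unnecessary for $r=0$, and its printed form is insufficient for $r>0$.

The tools are classical. The Poisson sample size goes back to Kac [8], and the use of a maximal inequality one coordinate at a time to Wichura [16] and Cairoli [4]. The closest precedent is the combination of Poisson samples and maximal inequalities in the theory of multivariate empirical processes; see Einmahl [6]. Reeve [11] gives a different martingale argument in dimension one. Our observation is that this method applies directly to Laplace features, and that its cost of one factor $e$ per coordinate is small enough to give (1).

## 2. Semigroup Kernels and Counts in Boxes

We compare vectors coordinatewise. For $\mathbf{t}\in[0,\infty]^d$ and $n\ge0$, let

$$D_n(\mathbf{t})=\#\{i\le n:\mathbf{w}_i\le\mathbf{t}\}-s\,p(\{\mathbf{w}:\mathbf{w}\le\mathbf{t}\}).$$

The centering uses $s$ for every $n$, so $D_n(\mathbf{t})$ is non-decreasing in $n$.

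Fix $\mathbf{x},\mathbf{z}\in\mathbb{R}^d_+$. Let $\mathbf{T}$ have independent exponential coordinates with rates $x_j+z_j$, where rate zero means $T_j=\infty$. Then $e^{-(\mathbf{x}+\mathbf{z})^T\mathbf{w}}=\mathbb{P}[\mathbf{w}\le\mathbf{T}]$ for each $\mathbf{w}\in\mathbb{R}^d_+$. Averaging over $\mathbf{T}$ with the samples held fixed therefore gives

$$s\big(\hat k(\mathbf{x},\mathbf{z})-k(\mathbf{x},\mathbf{z})\big)=\mathbb{E}_{\mathbf{T}}\,D_s(\mathbf{T}).\tag{2}$$

This is a simple case of the identity behind the Koksma–Hlawka inequality; see [2]. To bound its right side we use two standard facts.

**Lemma 2** (Doob's inequality [5], exponential form)**.** *Let $X_1,\ldots,X_m$ be a submartingale with $\mathbb{E}e^{c|X_i|}<\infty$ for all $c$ and $i$. Then $\mathbb{E}e^{\max_iX_i}\le e\,\mathbb{E}e^{X_m}$.*

**Lemma 3** (Poisson samples; see [8, 15])**.** *Let $N$ be Poisson with integer mean $s\ge1$, independent of the $\mathbf{w}_i$.*

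*(a) For disjoint Borel sets $B$, the counts $\#\{i\le N:\mathbf{w}_i\in B\}$ are independent, with means $s\,p(B)$.*

*(b) Both $\mathbb{P}[N\ge s]$ and $\mathbb{P}[N\le s]$ are at least $1/2$.*

## 3. Uniform Convergence on the Whole Orthant

Our main estimate places no condition on the sampling distribution. All proofs appear in Appendix A.

**Theorem 4.** *For every probability measure $p$ on $\mathbb{R}^d_+$, every $s\ge1$ and every $\epsilon>0$,*

$$\mathbb{P}[\Delta(\mathbb{R}^d_+)\ge\epsilon]\le4\exp\left(d-\tfrac38s\epsilon^2\right).\tag{3}$$

*In particular, $\Delta(\mathbb{R}^d_+)<\epsilon$ with probability at least $1-\delta$ once $s\ge\frac{8}{3\epsilon^2}\left(d+\log\frac4\delta\right)$.*

Theorem 1 follows by raising (3) to a power less than one.

The bound covers both kernels studied in [17], namely $\prod_j\frac{\lambda}{x_j+z_j+\lambda}$ and $e^{-\beta\sum_j\sqrt{x_j+z_j}}$. For the second, $L$ is infinite at $r=0$, which led Yang et al. to shift the data away from the boundary. Theorem 4 applies to the unshifted data.

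The next two lemmas concern only the side condition. They are not used in the proofs of Theorems 1 and 4.

**Lemma 5.** *If $r=0$, then (1) holds without the assumption $\epsilon\le2R\sqrt{dL}$.*

**Lemma 6.** *For $d=s=1$ and $\epsilon=1/4$, there are a compactly supported density $q$ and numbers $0<r<R$ such that $LR>\epsilon$ but (1) fails.*

## 4. Conclusions

The error of a random Laplace feature map is an average of centered counts in boxes. With a Poisson number of samples, these counts are martingales in each coordinate. Uniformity over all inputs therefore costs only a factor $e^d$ in an exponential moment.

The proof also gives (3) with $s^{-1}\sup_{\mathbf{t}}|D_s(\mathbf{t})|$ in place of $\Delta(\mathbb{R}^d_+)$. Taking $p$ uniform on $[0,1]^d$ shows that the optimal star discrepancy of $s$ points is at most $\sqrt{8(d+\log4)/(3s)}$. For $d\ge2$ this is below $2.13\sqrt{d/s}$, compared with the bound $2.3463\sqrt{d/s}$ that Suzuki [14] recently obtained by chaining.

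## A. Technical Details

Sections A.1 and A.2 contain the main argument, and A.3 proves the two standard lemmas. Sections A.4 and A.5 treat the side condition.

### A.1. Proof of Theorem 4

Since $k$ and $\hat k$ take values in $[0,1]$, we may assume $\epsilon\le1$. Let $\lambda=\pm\frac34\epsilon$, put $S_n=\sup_{\mathbf{t}}\lambda D_n(\mathbf{t})$, and take $N$ as in Lemma 3. We claim that, for either sign,

$$\mathbb{E}e^{S_s}\;\le\;2\,\mathbb{E}e^{S_N}\;\le\;2e^d\,\mathbb{E}e^{\lambda(N-s)}\;\le\;2e^{d+3s\epsilon^2/8}.\tag{4}$$

By (2), the event $\Delta(\mathbb{R}^d_+)\ge\epsilon$ forces $S_s\ge\frac34s\epsilon^2$ for one of the two signs. So (4) and Markov's inequality give (3).

*First inequality.* Given the $\mathbf{w}_i$, the sequence $S_n$ is monotone in $n$. By Lemma 3(b), $S_N\ge S_s$ with conditional probability at least $1/2$.

*Second inequality.* Let $G\subset[0,\infty]$ be any finite set containing $\infty$. For $0\le j\le d$, put

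$$Z_j=\max\{\lambda D_N(\mathbf{t}):\mathbf{t}\in G^d,\ t_1=\cdots=t_j=\infty\}.$$

Fix $j\ge1$, and let $\mathcal{F}_u$ be generated by the counts of Lemma 3(a) for sets $B\subset\{\mathbf{w}:w_j\le u\}$. Raising $t_j$ above $u$ adds to $D_N(\mathbf{t})$ a centered count that is independent of $\mathcal{F}_u$. Thus, for each choice of the other coordinates, $\lambda D_N(\mathbf{t})$ is a martingale in $t_j$ with respect to this same filtration.

Take the maximum of these martingales over $t_{j+1},\ldots,t_d\in G$, with $t_1=\cdots=t_{j-1}=\infty$. The result is a submartingale indexed by $t_j\in G$, bounded in absolute value by $N+s$. Its maximum is $Z_{j-1}$ and its last term is $Z_j$, so Lemma 2 gives $\mathbb{E}e^{Z_{j-1}}\le e\,\mathbb{E}e^{Z_j}$. Hence

$$\mathbb{E}e^{Z_0}\le e^d\,\mathbb{E}e^{Z_d}=e^d\,\mathbb{E}e^{\lambda(N-s)}.$$

As $G$ increases to $\mathbb{Q}_+\cup\{\infty\}$, right-continuity of $D_N$ gives $Z_0\uparrow S_N$, and monotone convergence applies.

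*Third inequality.* We have $\mathbb{E}e^{\lambda(N-s)}=e^{s(e^\lambda-1-\lambda)}$. Since $|\lambda|\le3/4$,

$$e^\lambda-1-\lambda\le\frac{\lambda^2}{2}\sum_{n\ge0}\left(\frac{|\lambda|}{3}\right)^n\le\frac23\lambda^2=\frac38\epsilon^2.\qquad\square$$

### A.2. Proof of Theorem 1

Let $P=\mathbb{P}[\Delta(\mathcal{M})\ge\epsilon]$ and $\theta=1/(d+2)$. Since $P\le1$ and $8\theta/3<1$, Theorem 4 gives

$$P\le P^{8\theta/3}\le(4e^d)^{8\theta/3}\,e^{-\theta s\epsilon^2}.\tag{5}$$

As $4e^d\le e^{d+2}$, the prefactor is at most $e^{8/3}<16\le2^6dR^2L/\epsilon^2$. This proves (1). The assertion about the number of features follows from the second part of Theorem 4. $\square$

### A.3. Proofs of Lemmas 2 and 3

For Lemma 2, let $X^*=\max_iX_i$ and $Y=1+X_m-X^*$. Splitting according to the first $i$ with $X_i\ge u$ shows that $\mathbb{E}[(X_m-u)\mathbf{1}_{X^*\ge u}]\ge0$ for every real $u$. Integrating against $e^u\,du$ gives $\mathbb{E}[e^{X^*}Y]\ge0$. Therefore

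$$\mathbb{E}e^{X^*}\le\mathbb{E}[e^{X^*}(1+Y)]\le\mathbb{E}e^{X^*+Y}=e\,\mathbb{E}e^{X_m}.$$

For Lemma 3(a), let $B_1,\ldots,B_m$ partition $\mathbb{R}^d_+$. The joint generating function of their counts factors:

$$\mathbb{E}\Big(\sum_lp(B_l)y_l\Big)^N=\prod_le^{s\,p(B_l)(y_l-1)}.$$

For Lemma 3(b), if $0\le j<s$ then

$$\frac{\mathbb{P}[N=s-1-j]}{\mathbb{P}[N=s+j]}=\prod_{i=1}^j\left(1-\frac{i^2}{s^2}\right)\le1,$$

so $\mathbb{P}[N<s]\le\mathbb{P}[N\ge s]$. For the other tail, integration by parts gives $\mathbb{P}[N\le s]=\int_s^\infty g$, where $g(u)=u^se^{-u}/s!$ is a probability density on $\mathbb{R}_+$. For $0\le v<1$ we have $g(s+sv)\ge g(s-sv)$, because $\log\frac{1+v}{1-v}\ge2v$. Hence $\int_s^\infty g\ge\int_0^sg$. $\square$

### A.4. Proof of Lemma 5

Keep $P$ and $\theta\le1/3$ from A.2, and put $b=4dR^2L/\epsilon^2$. We must show that $P\le16b\,e^{-\theta s\epsilon^2}$.

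Since $4\le e^{3/2}$, the prefactor in (5) is at most $16e^{-4\theta/3}$. This is at most $16(1-\theta)$, by convexity and $e^{-4/9}<2/3$. So we may assume $b<1-\theta$.

Let $Y=1-e^{-2R\|\mathbf{w}\|_2}$, and let $Y_i$ be its value at $\mathbf{w}_i$. Comparing power series gives $Ye^{Y/2}\le-\log(1-Y)=2R\|\mathbf{w}\|_2$. Since $r=0$, we have $\mathbb{E}\|\mathbf{w}\|_2^2=dL$. Using $Y^2\le Y$ and $e^u\le1+ue^u$, we obtain

$$\mathbb{E}[Y^2e^{Y^2}]\le b\epsilon^2,\qquad\mathbb{E}e^{Y^2}\le1+b\epsilon^2,\qquad\mathbb{E}Y<\epsilon.$$

On $\mathcal{M}\times\mathcal{M}$ we have $0\le1-k\le\mathbb{E}Y$ and $0\le1-\hat k\le\frac1s\sum_{i\le s}Y_i$. Thus $\Delta(\mathcal{M})\ge\epsilon$ implies $\frac1s\sum_{i\le s}Y_i\ge\epsilon$, and hence $Q:=\sum_{i\le s}Y_i^2\ge s\epsilon^2$. By Markov's inequality and independence,

$$P\le\frac{\mathbb{E}[Qe^Q]}{s\epsilon^2e^{s\epsilon^2}}\le b(1+b\epsilon^2)^{s-1}e^{-s\epsilon^2}\le b\,e^{-(1-b)s\epsilon^2}\le b\,e^{-\theta s\epsilon^2}.\qquad\square$$

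### A.5. Proof of Lemma 6

Let $v$ be uniform on $[0,0.01]\cup[10,10.01]$, and set $r=\mathbb{E}[v^2e^{-2v}]$, so that $0<r\le10^{-4}$. Let $R=2r$ and let $q$ be the density of $v/r$. Then $L=1/r$ and $LR=2>\epsilon$.

The value $\hat k(r,r)$ is distributed as $e^{-2v}$. It is at least $0.98$ or at most $e^{-20}$, each with probability $1/2$. Its mean $k(r,r)$ therefore lies in $[0.49,0.51]$, and the left side of (1) equals $1$. The right side is at most $2^6\cdot16\cdot4r<0.41$. $\square$
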